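# The Price of Normalization in Classification with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test sequence of length $n$ is to be attributed to one of two unknown sources on $k$ symbols, each represented by a training sequence of length $n$. Kelly, Wagner, Tularak and Viswanath showed that the generalized likelihood ratio and chi-squared tests fail when $k$ grows linearly, and traced the failure to the way these tests normalize the symbol counts. We ask how large an alphabet the *best* normalized test can handle, where a normalized test is any function of all the divergences among the three empirical distributions. For homogeneous sources with $k=\Theta(n^\alpha)$, universally consistent normalized tests exist if and only if $\alpha<3/2$. For arbitrary sources they exist if and only if $k=o(n^{5/4})$. In both cases we determine the sample complexity up to constant factors, jointly in $k$ and the distance between the sources, and one explicit test attains both bounds. We also show that choosing the training sequence of smaller divergence fails at linear growth for every divergence that obeys the data processing inequality. The case of the Hellinger distance was conjectured by Kelly et al.

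## I. Introduction

Let $\mathbf X$ and $\mathbf Y$ be sample texts from two memoryless sources, and let $\mathbf Z$ be a text from one of them. The customary way to attribute $\mathbf Z$ is to compute a divergence from its empirical distribution to that of each sample and to pick the smaller value. Kelly, Wagner, Tularak and Viswanath [1] studied this procedure when the alphabet grows with the blocklength $n$, as a vocabulary does. They found that the generalized likelihood ratio test (GLRT) and the chi-squared test break down at linear growth. The plain Euclidean distance, in contrast, classifies homogeneous sources on alphabets of size $n^\alpha$ for every $\alpha<2$.

Their explanation is that the classical tests normalize the counts. The chi-squared summand $(x-z)^2/(x+z)$, for example, scales linearly with the counts, so a symbol seen four times in $\mathbf X$ and twice in $\mathbf Z$ is worth exactly two symbols seen twice and once. Every statistic that obeys the data processing inequality shares this feature.

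The failure of two tests does not show how much information normalization destroys. A tester could compute many divergences, including divergences among all three sequences, and combine them in any way. We ask what such a tester can achieve.

### A. Contributions

We call a test *normalized* if it depends on the data only through such divergences (Definition 1 and Lemma 1). For sources on $k$ symbols at $L_1$ distance at least $\epsilon$, Theorems 1 and 2 show that the blocklength needed by the best normalized test is of order

$$n_{\rm h}=\frac{k^{2/3}}{\epsilon^{4/3}}+\frac{k^{1/2}}{\epsilon^{2}} \tag{1}$$

for homogeneous sources, and of order

$$n_{\rm g}=\min\Big\{\frac{k^{4/5}}{\epsilon^{6/5}},\frac{k^{5/6}}{\epsilon}\Big\}+\frac{k^{1/2}}{\epsilon^{2}} \tag{2}$$

for general sources. The second expression has three regimes, with transitions at $k=\epsilon^{-3}$ and $k=\epsilon^{-6}$.

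Theorem 3 shows that no choice of divergence rescues the customary procedure at linear growth. This extends the two counterexamples of [1] and proves the conjecture on the Hellinger test in [1, Sec. IV-C]. The growth rates at which universal consistency can be guaranteed are therefore as follows.

| Tests | Homogeneous, $k=\Theta(n^\alpha)$ | General sources |
|---|---|---|
| Smaller of two divergences ([1], Theorem 3) | $\alpha<1$ | $k=o(n)$ |
| Normalized (Corollary 1) | $\alpha<3/2$ | $k=o(n^{5/4})$ |
| Unrestricted ([1], [6], [7]) | $\alpha<2$ | $k=o(n^{3/2})$ |

Normalization thus has a polynomial cost, but it still permits classification on alphabets far too large for the sources to be learned. The key to achievability is a way to normalize the Euclidean statistic of [1] under which every symbol's expected contribution has the correct sign, for all sources and blocklengths.

### B. Related Work

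Divergence tests for classification on a fixed alphabet go back to Ziv [2] and Gutman [3]. Harsha, Ravi and Koch [4] compare divergences for the two-sample problem in that setting.

For growing alphabets, unrestricted tests are well understood. Huang and Meyn [5] extended [1] to unequal lengths, and Gerber and Polyanskiy [6] found the dependence on $\epsilon$. With equal lengths, the sample complexity is of order $k^{1/2}/\epsilon^2$ for homogeneous sources. For general sources it is of order (1), the upper bound following from the closeness test of Chan et al. [7]. So normalization forfeits exactly the advantage that homogeneity confers. Small error probabilities and unequal training sets are treated in [8] and [9].

Two papers of Diakonikolas et al. are closest to our question. The first shows that the empirical total variation distance is an optimal statistic for testing uniformity [10]. The second observes that its two-sample version need not have its smallest mean when the sources agree, and repairs this by drawing a second sample from each source [11]. We know of no earlier sharp bounds for the class of all tests computed from divergences.

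Triple coincidences, and the rate (1), also arise in generalized uniformity testing [12], [13]. Bleakley and Ramdas [14] study classification from a single observation per class, where the nearest neighbor rule can be worse than chance although other rules beat it.

Our Lemma 1 is a finite case of Blackwell's theory of equivalent experiments [15], and divergences among several distributions are due to Györfi and Nemetz [16]. Our converse uses Paninski's perturbation [17] in the symmetric form of [1], and Valiant's device of masking rare symbols by more frequent ones [18].

### C. Outline

Section II defines normalized tests. Section III proves the matching upper and lower bounds. Section IV treats the comparison of two divergences, and Section V lists some open questions. The proofs of three technical lemmas are in the Appendix.

## II. Definitions and Problem Statement

The sequences $\mathbf X,\mathbf Y,\mathbf Z$ have length $n$ and take values in an alphabet of size $k\ge2$. Their empirical distributions, or types, are $\Lambda_{\mathbf X},\Lambda_{\mathbf Y},\Lambda_{\mathbf Z}$. The *count vector* $v_a=(x_a,y_a,z_a)$ records how often the symbol $a$ occurs in each sequence. For $v=(x,y,z)$ we write $|v|=x+y+z$ and $v!=x!\,y!\,z!$.

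Total variation distance is denoted $d_{\rm TV}$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal U$ be the set of vectors of three nonnegative integers with greatest common divisor one. Each nonzero count vector equals $tu$ for a unique $u\in\mathcal U$ and integer $t\geq1$. We then say that it lies on the *ray* $u$.

**Definition 1.** *The* ray totals *of the data are*

$$W_u=\sum_{t\ge1}t\cdot\#\{a:v_a=tu\},\qquad u\in\mathcal U .$$

*A test is* normalized *if it depends on the data only through $W=(W_u)$. It may be randomized, and it may depend on $n$, $k$ and the parameters of the problem.*

We say that a real function $f$ has *degree one* if $f(tv)=tf(v)$ for all $t\ge0$.

**Lemma 1.** *For two data sets of the same blocklength, the following are equivalent.*

1. *Their ray totals agree.*
2. *The sums $\sum_af(v_a)$ agree for every $f$ of degree one.*
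3. *These sums agree for every convex $f$ of degree one.*
4. *Each triple of types is the image of the other under a channel.*

*Proof:* Since $\sum_af(v_a)=\sum_uW_uf(u)$, 1) implies 2) and hence 3).

Assume 3) and fix $u$. Choose $f$ of degree one, smooth away from the origin, with $f(u)=1$ and $f=0$ on all other rays that occur in either data set. For large $C$, both $f+C\|\cdot\|_2$ and $C\|\cdot\|_2$ are convex. Subtracting their sums gives 1).

Given 1), map each symbol on the ray $u$ to a symbol of the other data set on the same ray, chosen with probability proportional to its total count. This gives 4).

Finally, a convex function of degree one is subadditive, so a channel cannot increase its sum. Hence 4) implies 3). ■

By 4), every functional of two or three types that obeys the data processing inequality is a function of $W$. By 3), these functionals together determine $W$. The GLRT, Gutman's test, and the chi-squared and Hellinger tests are all normalized. The Euclidean test of [1] is not.

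### A. Problem Statement

The three sequences are independent, with $\mathbf X\sim p^n$ and $\mathbf Y\sim q^n$. The hypotheses are

$$\mathcal H_0:\mathbf Z\sim p^n\qquad\text{and}\qquad\mathcal H_1:\mathbf Z\sim q^n .$$

Let $\mathcal C_{\rm g}$ be the class of pairs $(p,q)$ with $\|p-q\|_1\ge\epsilon$. Fix constants $0<\check c\le1/2$ and $\hat c\ge2$. The homogeneous class $\mathcal C_{\rm h}$ consists of the pairs in $\mathcal C_{\rm g}$ whose nonzero probabilities all lie in $[\check c/k,\hat c/k]$. The risk $R(T,\mathcal C)$ of a test $T$ is the supremum of its error probability over both hypotheses and all pairs in $\mathcal C$.

For alphabet sizes $k=k_n$ we use the terminology of [1]. A sequence of tests is *universally consistent* if both error probabilities tend to zero whenever $\liminf\|p_n-q_n\|_1>0$. When $k_n=\Theta(n^\alpha)$, it is *$\alpha$-universally consistent* if this holds for *$\alpha$-large-alphabet* pairs, whose nonzero probabilities are uniformly $\Theta(n^{-\alpha})$. Here the tester knows neither the separation nor the constants in the bounds on the probabilities.

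## III. Testing with Normalized Counts

### A. Achievability

For $v=(x,y,z)$, let $s=|v|$. Let $m$ and $r$ be the smallest and largest of $|x-y|$, $|y-z|$ and $|z-x|$. Define

$$\varphi(v)=\frac{m\,(x-z)(y-z)}{s\,r^3}\,\big[(y-z)^2-(x-z)^2\big],$$

with $\varphi(v)=0$ if $r=0$. Up to sign and scale, the bracket is the summand of the Euclidean test. Unlike the chi-squared weights, the factor in front is negative when $z$ lies strictly between $x$ and $y$. Put

$$\Phi=\sum_a\varphi(v_a),\qquad V=\sum_a\big(|y_a-z_a|-|x_a-z_a|\big).$$

The test $T_\tau$ decides by the sign of $\Phi$ if $|\Phi|>\tau$, and by the sign of $V$ otherwise. A positive sign means $\mathcal H_0$, and ties are broken arbitrarily. Both summands have degree one, so $T_\tau$ is normalized.

**Theorem 1.** *Let $0<\epsilon\le1$. With a suitable threshold $\tau$ in each case,*

$$R(T_\tau,\mathcal C_{\rm h})\le C\,n_{\rm h}/n\qquad\text{and}\qquad R(T_\tau,\mathcal C_{\rm g})\le C\,n_{\rm g}/n .$$

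*The first constant depends only on $\check c,\hat c$, and the second is absolute.*

The proof rests on three lemmas. The first two concern a single symbol under $\mathcal H_0$. In them $p$ and $q$ are numbers, $x,z\sim{\rm Bin}(n,p)$ and $y\sim{\rm Bin}(n,q)$ are independent, and $\lambda=np$, $\mu=nq$.

**Lemma 2.** *For all $n,p,q$ we have $\mathbb E\varphi\ge0$. More precisely, let $0<p,q<1$ and $\theta=\log\frac{q(1-p)}{p(1-q)}$, and write $g=y-x$, $h=z-y$. Then*

$$\mathbb E\varphi=3\,\mathbb E\Big[\mathbf 1\{x<y<z\}\,\frac{mgh}{sr^2}\big(he^{-g\theta}+ge^{h\theta}-r\big)\Big]. \tag{3}$$

*Proof:* The probability of $(x,y,z)$ is $e^{\theta y}$ times a symmetric function of the three counts. The quantities $m,s,r$ are symmetric, and $\varphi$ vanishes unless the counts are distinct. For distinct counts, expanding gives

$$\varphi(x,y,z)+\varphi(z,y,x)=\frac{3m}{sr^3}(x-z)^2(y-x)(y-z).$$

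Fix three distinct values with successive gaps $g$ and $h$, so that $r=g+h$. The product $(x-z)^2(y-x)(y-z)$ equals $gh^2r$, $-ghr^2$ or $g^2hr$ according as $y$ is the smallest, middle or largest value. Relative to the increasing arrangement, the corresponding probabilities are $e^{-g\theta}$, $1$ and $e^{h\theta}$. Summing over the six arrangements, and then over the values, proves (3).

Since $e^t-1-t\ge\frac12t^2e^{-|t|}$,

$$he^{-g\theta}+ge^{h\theta}-r=h(e^{-g\theta}-1+g\theta)+g(e^{h\theta}-1-h\theta)\ge\tfrac12\theta^2ghr\,e^{-r|\theta|}. \tag{4}$$

So $\mathbb E\varphi\ge0$. The boundary values of $p$ and $q$ follow by continuity. ■

Call a symbol *near* if $|\lambda-\mu|\le4\min\{\lambda,\sqrt\lambda\}$, and *far* otherwise.

**Lemma 3.** *There are absolute constants $n_0$ and $c$ such that, for $n\ge n_0$, every near symbol with $0<p\le1/2$ satisfies*

$$\mathbb E\varphi\ge c\,(\lambda-\mu)^2\min\{\lambda,1/\lambda\}.$$

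*Proof:* See the Appendix. ■

**Lemma 4.** *Under $\mathcal H_0$, ${\rm Var}(V)\le6n$ and ${\rm Var}(\Phi)\le C\sum_a\Pr(|v_a|\ge3)$.*

*Proof:* See the Appendix. ■

The idea is that $V$ detects the far symbols but can be misled by the near ones. Whenever the near symbols are able to mislead it, $\Phi$ is large and overrides it.

*Proof of Theorem 1:* Both statistics change sign when $\mathbf X$ and $\mathbf Y$ are exchanged, so it suffices to treat $\mathcal H_0$. We may assume $n\ge n_0$ and $n\epsilon^2\ge1024$, since otherwise the claims are trivial for large $C$. Let $\lambda_a=np(a)$ and $\delta_a=n|p(a)-q(a)|$, so that $\sum_a\delta_a\ge n\epsilon$.

*Case 1: $\sum_{a\text{ near}}\delta_a\le n\epsilon/4$.* For a far symbol, $\mathbb E|y_a-z_a|\ge\delta_a$ and

$$\mathbb E|x_a-z_a|\le\min\{2\lambda_a,\sqrt{2\lambda_a}\}\le\delta_a/2 .$$

It therefore contributes at least $\delta_a/2$ to $\mathbb EV$. Any symbol contributes at least $-\delta_a$, because $x_a$ and $y_a$ can be coupled, independently of $z_a$, so that $\mathbb E|x_a-y_a|=\delta_a$. Hence $\mathbb EV\ge n\epsilon/8$.

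An error requires $\Phi<-\tau$ or $V\le0$. Since $\mathbb E\Phi\ge0$, Chebyshev's inequality gives

$$\Pr(\text{error})\le\frac{{\rm Var}(\Phi)}{\tau^2}+\frac{384}{n\epsilon^2}. \tag{5}$$

*Case 2: $\sum_{a\text{ near}}\delta_a>n\epsilon/4$.* At most one near symbol has $p(a)>1/2$, and for it $\delta_a\le4\sqrt n\le n\epsilon/8$. Discard it. Among the remaining near symbols, either those with $\lambda_a>1$ or those with $0<\lambda_a\le1$ have $\sum\delta_a\ge n\epsilon/16$. We apply Lemma 3 to that group and Lemma 2 to all other symbols.

For the first group, the Cauchy–Schwarz inequality and $\sum\lambda_a\le n$ give $\sum\delta_a^2/\lambda_a\ge cn\epsilon^2$.

For the second group, $\lambda_a\ge\delta_a/4$, so Hölder's inequality gives $\sum\lambda_a\delta_a^2\ge c(n\epsilon)^3/k^2$. In the homogeneous class we have $\lambda_a\ge\check cn/k$, and Cauchy–Schwarz improves this to $cn^3\epsilon^2/k^2$.

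With $M=\min\{n,n^3/k^2\}$, we conclude that $\mathbb E\Phi\ge G$, where

$$G=c\,\epsilon^2M\ \text{ for }\mathcal C_{\rm h},\qquad G=c\min\{n\epsilon^2,n^3\epsilon^3/k^2\}\ \text{ for }\mathcal C_{\rm g}. \tag{6}$$

An error requires $\Phi\le\tau$. So (5) holds in this case too, provided that $\tau\le G/2$.

It remains to bound the variance. At most $\min\{n,k\}$ symbols have $|v_a|\ge3$. In the homogeneous class, also $\Pr(|v_a|\ge3)\le(3\hat cn/k)^3$. By Lemma 4,

$${\rm Var}(\Phi)\le C\min\{M,k\}\ \text{ for }\mathcal C_{\rm h},\qquad{\rm Var}(\Phi)\le C\min\{n,k\}\ \text{ for }\mathcal C_{\rm g}. \tag{7}$$

Take $\tau=G/2$. For the two classes, the first term of (5) is at most a constant times

$$\frac{k}{n^2\epsilon^4}+\frac{k^2}{n^3\epsilon^4}\qquad\text{and}\qquad\frac{k}{n^2\epsilon^4}+\min\Big\{\frac{k^4}{n^5\epsilon^6},\frac{k^5}{n^6\epsilon^6}\Big\}.$$

These are at most $2n_{\rm h}/n$ and $2n_{\rm g}/n$ in the nontrivial ranges $n\ge n_{\rm h}$ and $n\ge n_{\rm g}$. The second term of (5) obeys bounds of the same form, since $\epsilon^{-2}\le\min\{n_{\rm h},n_{\rm g}\}$. ■

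### B. Converse

No normalized test improves on these blocklengths by more than a constant factor.

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for all $k\ge2$, $0<\epsilon\le\epsilon_0$ and every normalized test $T$. If $n\le c_0n_{\rm h}$, then $R(T,\mathcal C_{\rm h})\ge1/8$. If $n\le c_0n_{\rm g}$, then $R(T,\mathcal C_{\rm g})\ge1/8$. Both claims remain true when the sources are required to have full support.*

The first ingredient says that if most symbols on a ray sit at its first lattice point, then the law of the ray total depends on little except its mean.

**Lemma 5.** *Let $N_t\sim{\rm Poi}(\nu_t)$, $t\ge1$, be independent, with $\nu_1>0$ and $\sum t^2\nu_t<\infty$. Then*

$$d_{\rm TV}\Big(\sum_ttN_t,\ {\rm Poi}\Big(\sum_tt\nu_t\Big)\Big)\le\sum_{t\ge2}\frac{t^2\nu_t}{\nu_1}.$$

*Proof:* See the Appendix. ■

We next construct a random pair of sources from parameters $K\ge1$, $b\ge0$, $0<\lambda\le1/10$ and $0<\gamma\le1/2$. All choices are independent.

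- Create ${\rm Poi}(K)$ *light* symbols. Each has $np(a)=\lambda$ and $nq(a)=\lambda(1+\xi_a)$, where $\xi_a=\pm\gamma$ with equal probability.
- Create ${\rm Poi}(b)$ *heavy* symbols, each with $np(a)=nq(a)=1$.

Let $J$ be the number of symbols created, and let $\pi_p,\pi_q$ be their total masses. If $J<k$ and $\pi_p,\pi_q<1$, complete each source by spreading its remaining mass evenly over the other $k-J$ symbols.

Whether or not completion is possible, give each created symbol three independent Poisson counts with means $np(a),nq(a),np(a)$. Let $W^0$ be the ray totals of these $J$ count vectors. Let $W^1$ be their ray totals after the first two coordinates are exchanged.

**Lemma 6.** *For an absolute constant $C_0$,*

$$\Delta:=d_{\rm TV}\big((W^0,J),(W^1,J)\big)\le C_0\Big(\sqrt{\lambda+\frac{1+b}{K}}+\gamma^2\min\Big\{\sqrt{K\lambda^3},\frac{K\lambda^3}{\sqrt b}\Big\}\Big).$$

*Proof:* By Poisson splitting, the numbers of light and of heavy symbols having each count vector are independent Poisson variables.

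*Step 1: removing $J$.* Write $J=J_0+J_1$, where $J_0$ counts the light symbols whose count vector is zero. Then $J_0$ is Poisson with mean at least $K/2$ and is independent of $(W^0,W^1,J_1)$. The variable $J_1$ is Poisson with mean at most $3K\lambda+b$.

A unit shift moves ${\rm Poi}(\nu)$ by at most $\nu^{-1/2}$ in total variation. Replacing $J_1$ by $\lfloor\mathbb EJ_1\rfloor$ therefore moves the law of $(W^i,J)$ by at most $\sqrt{2/K}\,(1+\sqrt{3K\lambda+b})$. After the replacement, the second component is independent of the first and its law does not depend on $i$. It remains to bound $d_{\rm TV}(W^0,W^1)$.

*Step 2: Poisson approximation.* Put $F_j=\mathbb E[(1+\xi)^je^{-\lambda\xi}]$, where $\xi=\pm\gamma$ with equal probability. Before and after the exchange, the expected number of light symbols with count vector $v=(x,y,z)$ is

$$\nu_0(v)=Ke^{-3\lambda}\frac{\lambda^{|v|}}{v!}F_y,\qquad\nu_1(v)=Ke^{-3\lambda}\frac{\lambda^{|v|}}{v!}F_x .$$

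Since $1+\xi\le2$, we have $\nu_i(tu)/\nu_i(u)\le(2\lambda)^{(t-1)|u|}$. By Lemma 5, the light contributions to $W^i$ may be replaced by independent Poisson variables with means $w_i(u)=\sum_tt\nu_i(tu)$. The cost in total variation is at most

$$\sum_{u\in\mathcal U}\sum_{t\ge2}t^2(2\lambda)^{(t-1)|u|}\le C\lambda .$$

*Step 3: the means agree to second order in $\lambda$.* We claim that

$$|w_0(u)-w_1(u)|\le CK\gamma^2\,\frac{(2\lambda)^{\max\{|u|,3\}}}{u!}. \tag{8}$$

On $[-\frac12,\frac12]$, the second derivative of $(1+\xi)^je^{-\lambda\xi}$ has absolute value at most $C(j+1)^2(3/2)^j$. Hence $|F_j-1|\le C\gamma^22^j$, and

$$|\nu_0(v)-\nu_1(v)|\le CK\gamma^2(2\lambda)^{|v|}/v! .$$

Summing along the ray proves (8) for $|u|\ge3$. It also handles the terms $t\ge2$ when $|u|=2$.

If $|u|=2$, every entry of $u$ is $0$ or $1$, because $(2,0,0)$ and its permutations are not in $\mathcal U$. The term $t=1$ is therefore at most

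$$K\lambda^2|F_1-F_0|=K\lambda^2\gamma\sinh(\lambda\gamma)\le2K\gamma^2\lambda^3 .$$

For $u=(1,0,0)$, summing the series gives $w_0(u)=K\lambda e^{-2\lambda}\cosh(\lambda\gamma)$ and $w_1(u)=K\lambda e^{-2\lambda}$. These differ by at most $K\gamma^2\lambda^3$. The ray $(0,1,0)$ is symmetric, and on $(0,0,1)$ the means are equal. This proves (8).

*Step 4: adding the heavy symbols.* The number of heavy symbols with count vector exactly $u$ is ${\rm Poi}(be^{-3}/u!)$. Add it to the Poisson variable for the ray $u$. The other heavy symbols contribute an independent term whose law does not depend on $i$, and this cannot increase the distance.

Two products of Poisson laws with means $(A_u)$ and $(B_u)$ have Hellinger affinity $\exp(-\frac12\sum(\sqrt{A_u}-\sqrt{B_u})^2)$. Their squared total variation distance is thus at most $\sum(A_u-B_u)^2/A_u$. We have $w_0(u)\ge\nu_0(u)\ge cK\lambda^{|u|}/u!$, and the sum of $1/u!$ over $|u|=j$ is at most $3^j/j!$. By (8), the squared distance is at most

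$$CK^2\gamma^4\sum_{j\ge1}\frac{3^j}{j!}\,\frac{(2\lambda)^{2\max\{j,3\}}}{K\lambda^j+b}\le C\gamma^4\min\Big\{K\lambda^3,\frac{K^2\lambda^6}{b}\Big\}.$$

Combining the four steps gives the lemma. ■

A normalized test cannot discard letters, so the usual passage between fixed and Poisson blocklengths is not available. The $k-J$ completing symbols provide a substitute.

**Lemma 7.** *Let $\mathcal C$ be a class closed under exchanging $p$ and $q$. Let $\mathcal E$ be the event that completion is possible and yields a pair in $\mathcal C$. Every normalized test satisfies*

$$2R(T,\mathcal C)\ge1-\Delta-2\Pr(\mathcal E^c)-6(K\lambda+b)/n .$$

*Proof:* Define a randomized decision $\tilde T(W,J)$ as follows. The vector $\sum_uW_uu$ gives the number of letters already present in each sequence. Fill each sequence to length $n$ with independent uniform letters from $k-J$ fresh symbols, add their ray totals to $W$, and apply $T$. If this is impossible, decide arbitrarily.

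Fix a realization $(p,q)$ in $\mathcal E$, and suppose first that the counts of the created symbols are drawn from $p^n\times q^n\times p^n$. Then $\tilde T$ has the law of $T$ under $\mathcal H_0$ for the pair $(p,q)$. After the first two coordinates are exchanged, it has the law of $T$ under $\mathcal H_1$ for the pair $(q,p)$.

We now use the bound $d_{\rm TV}({\rm Bin}(n,\pi),{\rm Poi}(n\pi))\le\pi$ of [19]. Apply it to the number of letters in each sequence that fall on created symbols. Given these numbers, the multinomial and Poisson counts have the same law. So passing to Poisson counts changes probabilities by at most $2\pi_p+\pi_q$, whose mean is $3(K\lambda+b)/n$. Thus, for $i=0,1$,

$$\Pr\big(\tilde T(W^i,J)\ne i\big)\le R(T,\mathcal C)+\Pr(\mathcal E^c)+3(K\lambda+b)/n .$$

The two left sides sum to at least $1-\Delta$. ■

*Proof of Theorem 2:* All the pairs used below have full support. Put $\kappa=1/100$ and $K=\kappa k$, and take $\epsilon_0\le\kappa/4$. In Cases 2 and 3, $K$ can be made as large as we wish by decreasing $\epsilon_0$.

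*Case 1: $\mathcal C_{\rm h}$ with $k<\epsilon^{-4}$, or $\mathcal C_{\rm g}$ with $k<\epsilon^{-3}$.* Here $n\le2c_0\sqrt k/\epsilon^2$, and a bound for unrestricted tests suffices. Let $p$ be uniform on an even number $k'$ of symbols. Split these into pairs, and let $q$ give the members of each pair the masses $(1\pm\delta)/k'$ in independent random order. The proof of [1, Lem. 6] shows that the mixtures of $p^n\times q^n\times p^n$ and of $q^n\times p^n\times p^n$ are within $L_1$ distance $\sqrt2\exp(n^2\delta^4/2k')$.

Take $k'=2\lfloor k/2\rfloor$ and $\delta=2\epsilon$. If $k$ is odd, replace each letter by the spare symbol with probability $1/k$, which cannot increase the distance. The resulting pairs lie in $\mathcal C_{\rm h}\subseteq\mathcal C_{\rm g}$. Hence $2R\ge1-e^{Cc_0^2}/\sqrt2\ge1/4$ for small $c_0$.

*Case 2: $\mathcal C_{\rm h}$ with $k\ge\epsilon^{-4}$.* Now $n\le2c_0k^{2/3}\epsilon^{-4/3}\le2c_0k$. Choose

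$$b=0,\qquad\lambda=n/k,\qquad\gamma=2\epsilon/\kappa .$$

If $K/2\le J\le2K$, then completion is possible, all probabilities lie in $[1/(2k),2/k]$, and $\|p-q\|_1\ge J\gamma/k\ge\epsilon$. So $\Pr(\mathcal E^c)\le4/K$. Moreover, $\lambda\le2c_0$ and

$$\gamma^2\sqrt{K\lambda^3}\le C\epsilon^2n^{3/2}/k\le Cc_0^{3/2}.$$

For small $c_0$ and $\epsilon_0$, Lemma 6 gives $\Delta\le1/4$. Lemma 7 then gives $2R\ge3/4-8/K-6\kappa\ge1/4$.

*Case 3: $\mathcal C_{\rm g}$ with $k\ge\epsilon^{-3}$.* Now $n\le2c_0\min\{k^{4/5}\epsilon^{-6/5},k^{5/6}\epsilon^{-1}\}$. Fix $\beta\in(0,\kappa]$ with $C_0\sqrt{\beta/\kappa}\le1/8$, and choose

$$b=\beta\min\{n,k\},\qquad\lambda=4n\epsilon/K,\qquad\gamma=1/2 .$$

Each of $J/k$, $\pi_p$ and $\pi_q$ has mean at most $2\kappa$. By Markov's inequality, completion fails with probability at most $6\kappa$. If there are at least $K/2$ light symbols, then $\|p-q\|_1\ge\epsilon$. So $\Pr(\mathcal E^c)\le6\kappa+4/K$. Moreover, $\lambda\le Cc_0$ and

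$$\frac{K\lambda^3}{\sqrt b}\le C\max\Big\{\frac{n^{5/2}\epsilon^3}{k^2},\frac{n^3\epsilon^3}{k^{5/2}}\Big\}\le Cc_0^{5/2}.$$

Again $\Delta\le1/4$ for small $c_0$ and $\epsilon_0$, and $2R\ge3/4-8/K-24\kappa\ge1/4$. ■

### C. Understanding the Thresholds

**Corollary 1.** *If $k_n=\Theta(n^\alpha)$, then $\alpha$-universally consistent normalized tests exist if and only if $\alpha<3/2$. For any alphabet sizes $k_n$, universally consistent normalized tests exist if and only if $k_n=o(n^{5/4})$.*

*Proof:* Recall that $M=\min\{n,n^3/k^2\}$. If $\alpha<3/2$, then $M\to\infty$, and we take $\tau=M^{3/4}$. For general sources with $k=o(n^{5/4})$, we have $M/\sqrt n\to\infty$, and we take $\tau=n^{1/4}M^{1/2}$. Neither choice involves $\epsilon$, $\check c$ or $\hat c$. For any fixed values of these, (6) and (7) give $\tau=o(G)$ and ${\rm Var}(\Phi)=o(\tau^2)$. So (5) tends to zero.

Conversely, if $\alpha\ge3/2$, a small fixed $\epsilon$ makes $n\le c_0n_{\rm h}$ for all large $n$. If $k_n\ne o(n^{5/4})$, a small fixed $\epsilon$ makes $n\le c_0n_{\rm g}$ infinitely often. For each such $n$, Theorem 2 supplies a pair on which the given test errs with probability at least $1/9$. ■

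The exponents have a simple informal explanation. When $k\gg n$, the Euclidean test works by counting pairs of equal letters, including pairs inside one training sequence. A normalized test cannot count the latter, since $(2,0,0)$ looks like two copies of $(1,0,0)$. Under $\mathcal H_0$, pairs from different sequences estimate $\sum p^2$ and $\sum pq$, and these coincide when $p$ is uniform.

The test must therefore use triples, as $\Phi$ does to estimate $\sum p(p-q)^2$. Homogeneous sources produce about $n^3/k^2$ triples, which gives the exponent $3/2$. General sources may also contain order $n$ symbols of probability $1/n$, whose triples fluctuate by $\sqrt n$. The requirement $n^3/k^2\gg\sqrt n$ gives the exponent $5/4$.

## IV. Tests That Compare Two Divergences

Call a functional $D(P,Q)$ *monotone* if it cannot increase when $P$ and $Q$ are passed through the same channel. All $f$-divergences and Rényi divergences are monotone. The GLRT and the chi-squared and Hellinger tests have the form

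$$D(\Lambda_{\mathbf X},\Lambda_{\mathbf Z})\underset{\mathcal H_1}{\overset{\mathcal H_0}{\lessgtr}}D(\Lambda_{\mathbf Y},\Lambda_{\mathbf Z}) \tag{9}$$

with $D$ monotone. The first two are universally consistent when $k=o(n)$ [1, Th. 4 and 6]. No monotone $D$ does better, even if it varies with $n$.

**Theorem 3.** *There are pairs $(p_n,q_n)$ with $\liminf\|p_n-q_n\|_1>0$ such that under $\mathcal H_0$, with probability tending to one,*

$$D(\Lambda_{\mathbf Y},\Lambda_{\mathbf Z})\le D(\Lambda_{\mathbf X},\Lambda_{\mathbf Z})\quad\text{for every monotone }D .$$

*They can be chosen (a) to be $\alpha$-large-alphabet, for any $1\le\alpha<2$, or (b) on any given alphabets with $\liminf k_n/n>0$.*

*Proof:* Take two blocks of $L$ symbols. Let $p$ equal $3\rho/(4L)$ on the first block and $\rho/(4L)$ on the second. Let $q$ equal $\rho/L$ on the first block and zero on the second. If $\rho<1$, both sources put their remaining mass on one further symbol $\omega$. Then $\|p-q\|_1=\rho/2$.

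For (a), take $\rho=1$ and $L=\lceil12n^\alpha\rceil$. For (b), take $L=\lceil12\rho n\rceil$, with $\rho>0$ small enough for the symbols to fit. In both cases $n\rho/L\le1/12$ and $\Gamma:=n^2\rho^2/L\to\infty$.

Let $A=\sum_{a\ne\omega}x_az_a$ and $B=\#\{a\ne\omega:y_az_a>0\}$. Using $1-(1-t)^n\ge nt(1-nt/2)$, we find

$$\mathbb EA=\tfrac58\Gamma,\qquad\mathbb EB\ge\tfrac34\Gamma\,(1-n\rho/L)\ge\tfrac{11}{16}\Gamma .$$

Both variances are $O(\Gamma)$, by inequality (10) of the Appendix. In case (b), the counts of $\omega$ are $n(1-\rho)+o(\Gamma)$ in probability.

Put $\eta=\rho-2\Gamma/(3n)\in(0,1)$. Since $5/8<2/3<11/16$, with probability tending to one we have

$$\eta_1:=\Lambda_{\mathbf X}\{a:z_a=0\}\ge\eta,\qquad\eta_2:=\Lambda_{\mathbf Z}\{a:x_a=0\}\ge\eta,\qquad d_{\rm TV}(\Lambda_{\mathbf Y},\Lambda_{\mathbf Z})\le\eta .$$

By the last inequality, there are distributions $P_0,P_1,P_2$ with

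$$\Lambda_{\mathbf Y}=(1-\eta)P_0+\eta P_1,\qquad\Lambda_{\mathbf Z}=(1-\eta)P_0+\eta P_2 .$$

Define a channel as follows. On a symbol that occurs in $\mathbf X$ but not in $\mathbf Z$, it outputs a draw from $P_1$ with probability $\eta/\eta_1$. On a symbol that occurs in $\mathbf Z$ but not in $\mathbf X$, it outputs a draw from $P_2$ with probability $\eta/\eta_2$. In all other events it outputs a draw from $P_0$. This channel maps $(\Lambda_{\mathbf X},\Lambda_{\mathbf Z})$ to $(\Lambda_{\mathbf Y},\Lambda_{\mathbf Z})$, and monotonicity gives the claim. ■

Exchanging the sources gives the corresponding failure under $\mathcal H_1$. So (9) is inconsistent whether ties go to a fixed hypothesis or are settled by a coin. Taking $\alpha=1$ and $D$ the Hellinger distance proves the conjecture of [1]. Applying (b) along a subsequence shows that $k=o(n)$ is necessary for (9) to be universally consistent.

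## V. Conclusions and Future Work

The failure found in [1] combines two separate losses. Summarizing the data by divergences lowers the admissible exponent for homogeneous sources from $2$ to $3/2$. Using that summary only to compare two values of one divergence lowers it further, to $1$.

The first loss depends on treating each sequence as a whole. If the sequences are cut in half, coincidences inside a sequence become coincidences between its halves. The closeness statistic of [11], a combination of four total variation distances, can then be used.

Several questions remain open. Our statistic $\Phi$ involves all three types at once, and we do not know whether the rates (1) and (2) can be reached with pairwise divergences alone. The symmetry used in Lemma 2 requires equal lengths, so the trade-off between training and test length for normalized tests needs a different argument. Finally, we have not optimized the constants or the decay of the error probability.

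## Appendix: Proofs for Section III

*Proof of Lemma 3:* Let $\lambda_0\ge400$ be a large absolute constant, fixed below, and let $n_0=10\lambda_0$.

Suppose first that $\lambda>\lambda_0$. Since the symbol is near, $q\in[0.8p,1.2p]$ and $q\le0.6$. Between $p$ and $q$, the derivative of $\log\frac t{1-t}$ lies in $[1/(2p),4/p]$. Therefore

$$\frac{|\lambda-\mu|}{2\lambda}\le|\theta|\le\frac{4|\lambda-\mu|}{\lambda}\le\frac{16}{\sqrt\lambda}.$$

The variances of $x,y,z$ lie in $[0.3\lambda,1.2\lambda]$. By the Berry–Esseen theorem, if $\lambda_0$ is large enough, the event

$$\frac{x-\lambda}{\sqrt\lambda}\in[-7,-6],\qquad\frac{y-\mu}{\sqrt\lambda}\in[-1,1],\qquad\frac{z-\lambda}{\sqrt\lambda}\in[6,7]$$

has probability at least an absolute constant. On this event $|y-\lambda|\le5\sqrt\lambda$. Hence $x<y<z$, each of $g,h,m$ is at least $\sqrt\lambda$, $r\le14\sqrt\lambda$, and $s\le4\lambda$. By (3) and (4),

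$$\mathbb E\varphi\ge\frac{3\theta^2}2\,\mathbb E\Big[\mathbf 1\{x<y<z\}\frac{mg^2h^2}{sr}e^{-r|\theta|}\Big]\ge c\theta^2\lambda\ge c\frac{(\lambda-\mu)^2}{\lambda}.$$

Now suppose that $\lambda\le\lambda_0$. Then $\mu\le5\lambda_0$ and $p,q\le1/2$. Keeping only the point $(0,1,2)$ in (3) gives

$$\mathbb E\varphi\ge\frac n4\binom n2p\,(p-q)^2(1-p)^{2n-3}(1-q)^{n-2}\ge\frac{e^{-14\lambda_0}}{16}\lambda(\lambda-\mu)^2 .$$

This extends to $q=0$ by continuity. ■

*Proof of Lemma 4:* We use the Efron–Stein inequality in the following form [20, Th. 3.1]. If $F$ is a function of independent variables, and $F_i$ is any function not depending on the $i$th, then ${\rm Var}(F)\le\sum_i\mathbb E(F-F_i)^2$. Let $F=\sum_af(v_a)$, and obtain $F_i$ by deleting one of the $3n$ letters. With $e_1,e_2,e_3$ the unit vectors, this gives

$${\rm Var}\Big(\sum_af(v_a)\Big)\le\sum_a\sum_{j=1}^3\mathbb E\Big[v_{a,j}\big(f(v_a)-f(v_a-e_j)\big)^2\Big]. \tag{10}$$

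For $V$, the three increments are at most $1$, $1$ and $2$ in absolute value. So ${\rm Var}(V)\le6n$.

For $\Phi$, write $\varphi=m\psi/s$, where

$$\psi=(x-z)(y-z)\big[(y-z)^2-(x-z)^2\big]/r^3 .$$

As a function of $(x-z,y-z)$, this is a quartic form divided by the cube of a norm. It has degree one and is locally Lipschitz away from the origin, so it is globally Lipschitz. Its numerator equals $(x-y)(y-z)(z-x)(x+y-2z)$, so $|\psi|\le2m$.

Let primes denote values at a nonnegative vector $v'=v-e_j$. If $s\le2$, neither vector has distinct entries, and $\varphi=\varphi'=0$. If $s\ge3$, then $|m-m'|\le1$ and $m'\le s-1$, so

$$|\varphi-\varphi'|\le\frac{|m\psi-m'\psi'|}{s}+\frac{m'|\psi'|}{s(s-1)}\le\frac{C(m+1)}{s}.$$

Since $m\le|x-z|$, inequality (10) yields

$${\rm Var}(\Phi)\le C\sum_a\mathbb E\Big[\mathbf 1\{|v_a|\ge3\}\frac{(x_a-z_a)^2+1}{|v_a|}\Big].$$

Under $\mathcal H_0$, given $y_a$ and $x_a+z_a=\ell$, the count $x_a$ is hypergeometric with mean $\ell/2$ and variance at most $\ell/4$. The conditional mean of $(x_a-z_a)^2$ is therefore at most $\ell\le|v_a|$, and the lemma follows. ■

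*Proof of Lemma 5:* We use the semigroup method for Poisson approximation [21]. Let $S$ be the unit shift on signed measures on the integers, and let $\pi={\rm Poi}(\nu_1)$. The two laws to be compared are $e^{A}\pi$ and $e^{B}\pi$, where

$$A=\sum_{t\ge2}\nu_t(S^t-I),\qquad B=\sum_{t\ge2}t\nu_t(S-I).$$

These operators commute, so

$$e^A-e^B=\int_0^1e^{\sigma A+(1-\sigma)B}(A-B)\,d\sigma .$$

Each exponential in the integral is convolution with a probability measure. Hence $\|e^A\pi-e^B\pi\|_1\le\|(A-B)\pi\|_1$. Next,

$$S^t-I-t(S-I)=(S-I)^2\sum_{j=0}^{t-2}(t-1-j)S^j,$$

and the coefficients in the last sum add up to $\binom t2$. Finally, with $N\sim\pi$, the Cauchy–Schwarz inequality and the Poisson moments give

$$\|(S-I)^2\pi\|_1=\mathbb E\Big|\frac{N(N-1)}{\nu_1^2}-\frac{2N}{\nu_1}+1\Big|\le\frac{\sqrt2}{\nu_1}.$$

Thus $\|e^A\pi-e^B\pi\|_1\le\sqrt2\sum_{t\ge2}\binom t2\nu_t/\nu_1$, which implies the claim. ■

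## References

[1] B. G. Kelly, A. B. Wagner, T. Tularak, and P. Viswanath, "Classification of homogeneous data with large alphabets," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, pp. 782–795, 2013. Numbered results refer to the preprint version.

[2] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, pp. 278–286, 1988.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, no. 2, pp. 401–408, 1989.

[4] K. V. Harsha, J. Ravi, and T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196, 2026.

[5] D. Huang and S. Meyn, "Classification with high-dimensional sparse samples," in *Proc. ISIT*, 2012; arXiv:1202.1574.

[6] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Trans. Inf. Theory*, 2024; arXiv:2211.01126.

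[7] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *Proc. SODA*, 2014.

[8] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," in *Proc. COLT*, 2023; arXiv:2306.11085.

[9] G. Kumar, Y. Pote, and J. Scarlett, "Asymmetric likelihood-free hypothesis testing," arXiv:2610.29798, 2026.

[10] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," in *Proc. ICALP*, 2018.

[11] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," in *Proc. STOC*, 2021; arXiv:2009.06540.

[12] T. Batu and C. L. Canonne, "Generalized uniformity testing," in *Proc. FOCS*, 2017.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Sharp bounds for generalized uniformity testing," in *Proc. NeurIPS*, 2018.

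[14] K. Bleakley and A. Ramdas, "Extreme classification: Beating chance with one training example from each class," arXiv:2609.20897, 2026.

[15] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Stat.*, vol. 24, no. 2, pp. 265–272, 1953.

[16] L. Györfi and T. Nemetz, "$f$-dissimilarity: A generalization of the affinity of several distributions," *Ann. Inst. Statist. Math.*, vol. 30, pp. 105–113, 1978.

[17] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, pp. 4750–4755, 2008.

[18] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, no. 6, pp. 1927–1968, 2011.

[19] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

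[21] P. Deheuvels and D. Pfeifer, "A semigroup approach to Poisson approximation," *Ann. Probab.*, vol. 14, no. 2, pp. 663–676, 1986.
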